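# Subspace Clustering with a Majority of Irrelevant Features via Feature Splitting: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many adversarial irrelevant features an efficient subspace clustering algorithm can tolerate. Suppose there are $D$ relevant features and $N$ points, with $\rho d$ random points on each random $d$-dimensional subspace. The robust Dantzig selector of Qu and Xu is guaranteed to tolerate about $D/d$ irrelevant features. We identify a sharp threshold at $(\rho+2\sqrt\rho)D$. Below it, a polynomial-time method, "feature splitting", returns a list of clusterings of optimal length. One of them captures an explicit constant fraction of every cluster, with almost no false members. The method needs only $D\gtrsim d\log N$, the order required by sparse subspace clustering on clean data. Above the threshold, exhaustive search still succeeds, but we prove a low-degree lower bound when $D$ is subquadratic in $d$ and there are sufficiently many subspaces.

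## 1 Introduction

High-dimensional data sets are usually recorded before anyone knows which measurements matter. The structure of interest may then be carried by a minority of the features. The remaining features need not look like noise: they can be large, strongly correlated, or organized by a competing structure. We study how many such features subspace clustering can withstand.

In subspace clustering, the points lie near a union of low-dimensional subspaces and must be grouped by subspace. Sparse subspace clustering (SSC) [13] and correlation thresholding [15] have strong guarantees. For $N$ points on random $d$-dimensional subspaces of $\mathbb R^D$, SSC makes no false connections once $D\gtrsim d\log N$ [23]. There are extensions to random noise [24, 28], and to adversarial noise or missing entries [8, 26, 28]. In the latter results the tolerance shrinks as $d$ grows.

Qu and Xu [20] introduced the problem with $D_1$ additional irrelevant features. They combined the trimmed inner product of [9] with the Dantzig selector, and proved that no false connections arise for $D_1$ up to $D/d$, ignoring logarithms. This is the best published guarantee for their model that we know of.

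Mathematically, an irrelevant feature is an outlying row of the data matrix. When $D_1\ge D$, such rows can carry a second, equally valid clustering, so the natural goal is a short list of answers [4, 7]. General methods for robust or list-decodable subspace and covariance estimation [2, 10, 14, 21] could be applied to the rows, but they need the number of rows to grow polynomially with $N$. For example, the guarantee of [10] requires about $N^2$ rows. Standard guarantees for robust sparse estimation are quadratic in the sparsity [3]. We have only about $d\log N$ rows.

**Our contribution:** We locate the computational threshold of this problem at
$$D_1=(\rho+2\sqrt\rho)\,D,$$
where $\rho$ is the number of points per subspace dimension. The constant comes from the upper edge $(1+\sqrt\rho)^2$ of the Marchenko–Pastur law. We give a polynomial-time algorithm that partially recovers every cluster below the threshold, against every adversary. We prove a matching low-degree lower bound above it, and we show that the threshold disappears without the computational constraint. The algorithm and the lower bound also cover Gaussian noise of constant relative size.

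Several ingredients come from earlier work. Splitting samples along quadratic statistics is the multifilter idea of [10, 12], and our stability condition is a form of resilience [25]. Outliers that cancel low moments appear in [11], and hardness at a spectral edge appears in [5]. The test class in our lower bound is from [6, 16, 18], and low-degree testing against non-product null distributions is studied in [22]. The new steps are the following:

- small, data-dependent windows of the Gram matrix, which keep the number of rows nearly linear in $d$;
- a spectral bound on how much of a cluster can escape all these windows;
- an adversary that hides both the clusters and the identity of its own features.

## 2 Problem setup and method

### 2.1 Notations and model

We observe $X\in\mathbb R^{n\times N}$, with columns $x_i$ and rows $\xi_a^T$, where $n=D+D_1$. An unknown set $A$ of $D$ rows is relevant, and its complement $O$ is irrelevant. The columns form unknown clusters $\mathcal C_1,\dots,\mathcal C_L$, each of size $m$. The algorithm knows $D$ and $m$. Throughout,
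$$D_1\le qD,\qquad K=1+q.$$

We write $\|\cdot\|$ for the Euclidean or operator norm and $M_H$ for a principal submatrix. For $W\subset[N]^2$, put $\|M\|_W^2=\sum_{(i,j)\in W}M_{ij}^2$. The set $W$ is a *window* if at most $4m$ indices occur in it as a first coordinate, each at most $4m$ times.

In the **random model** we fix $\rho\ge1$ and $\kappa\in[1/3,1]$, and set $m=\lfloor\rho d\rfloor+1$. The relevant part of a column $i\in\mathcal C_l$ is
$$(x_A)_i=\sqrt\kappa\,U_ly_i+\sqrt{1-\kappa}\,z_i.$$
Here $U_l\in\mathbb R^{D\times d}$ and $z_i\in\mathbb R^D$ are standard Gaussian, $y_i$ is uniform on the unit sphere of $\mathbb R^d$, and all are independent. An adversary sees all these variables and chooses the irrelevant rows. The rows and columns are then shuffled.

The noiseless case is $\kappa=1$. Up to scale, it is the random model of [20] with Gaussian bases in place of orthonormal ones. Given the $y_i$, the relevant rows are independent $N(0,\Sigma)$ vectors, where
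$$\Sigma_{ii}=1,\qquad \Sigma_{ij}=\begin{cases}\kappa\langle y_i,y_j\rangle&\text{if $i\ne j$ lie in the same cluster},\\0&\text{if they lie in different clusters.}\end{cases}\tag{1}$$

### 2.2 Method

The informative entries of $\Sigma$ have size about $d^{-1/2}$, so each one alone is easily overwhelmed. We therefore use many entries together to decide which features belong together.

Fix a small $\gamma>0$ and put $\tau=\gamma^2/\sqrt m$. For a set $R$ of rows, let
$$G=G^R=\frac1{|R|}\sum_{a\in R}\xi_a\xi_a^T.$$

**The graph of $R$.** A column $i$ is *suspect* if it has a witness $J_i\subset[N]$ of one of three kinds:

- (a) $J_i=\{i\}$ and $(G_{ii}-1)^2>\gamma$;
- (b) $i\notin J_i$, $|J_i|=2m$, and $|G_{ij}|\ge\tau$ for all $j\in J_i$;
- (c) $i\notin J_i$, $|J_i|\le\gamma^2m$, and $\sum_{j\in J_i}G_{ij}^2>4\gamma$.

Witnesses are found by sorting. Two distinct non-suspect columns are adjacent if $|G_{ij}|\ge\tau$, and suspects are isolated. The neighborhood $\Gamma(i)$ of any column has fewer than $2m$ elements.

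**The windows of $R$.** Let $W_0$ be the union of $\{i\}\times J_i$ over the first $m$ suspects, or over all suspects if there are fewer. For $i,j\in[N]$, let
$$W_{ij}=\{(u,v):u\in\Gamma(i),\ v\in\Gamma(u)\cup\Gamma(j)\}.$$
The disagreement among the rows of $R$ on a window $W$ is
$$\operatorname{sp}(R,W)=\max_{\operatorname{supp}M\subset W,\ \|M\|_F\le1}\ \sum_{a,a'\in R}\big|\xi_a^TM\xi_a-\xi_{a'}^TM\xi_{a'}\big|.\tag{2}$$

This is a norm of the form $\|B\|_{2\to1}=\max_{\|z\|\le1}\|Bz\|_1$, and it can be approximated efficiently. Alon and Naor [1] give a deterministic polynomial-time algorithm that, for any matrix $Z$, finds sign vectors achieving an absolute fraction $c_0^2$ of the maximum of $u^TZv$ over sign vectors. Take $Z=BB^T$. One of the two vectors, say $u$, has $\|B^Tu\|\ge c_0\|B\|_{2\to1}$, and $z=B^Tu/\|B^Tu\|$ has $\|Bz\|_1\ge\|B^Tu\|$. Thus we can compute an $M$ achieving a fraction $c_0$ of (2).

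**Feature Splitting:** Start with all rows in one cell. Call a cell *large* if it has at least $(1-\gamma)D$ rows.

1. *Split.* Suppose a large cell $R$ has a window for which the computed $M$ achieves at least $\gamma^6D^2\sqrt m$ in (2). Draw a threshold uniformly between the minimum and maximum of $\xi_a^TM\xi_a$ over $a\in R$, and cut $R$ at that threshold. Repeat until no such cell remains.
2. *Round.* In the graph of each large cell, call $S=\Gamma(i)$ a *candidate* if $|S|\ge\gamma^{1/4}m$ and at most $\sqrt\gamma\,m|S|$ pairs in $S\times S$ are non-adjacent. Scan the candidates in order of decreasing size. Keep a candidate unless more than half of it lies in one set already kept. Output the kept sets as one clustering.

There are fewer than $n$ cuts, so the running time is polynomial in the input size, with an absolute exponent. At most $K/(1-\gamma)$ clusterings are output.

**Accuracy:** A clustering is *$(\theta,\eta)$-accurate* if it consists of $L$ sets that can be labeled so that
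$$|\mathcal C_l\setminus S_l|\le\theta m,\qquad |S_l\setminus\mathcal C_l|\le\eta m\qquad\text{for every }l.$$
The sets may overlap. Assigning each column to any set containing it labels all but $(\theta+\eta)N$ columns correctly.

## 3 Main Results

We first state deterministic conditions, none of which involves the irrelevant rows. Let $\Sigma$ be a symmetric matrix with unit diagonal that vanishes between different clusters. Put $\epsilon=\gamma^8/(2K^2)$.

- **(C1)** For every window $W$ and every $\zeta\in\{\pm1\}^A$, we have $\big\|\sum_{a\in A}\zeta_a(\xi_a\xi_a^T-\Sigma)\big\|_W\le\epsilon D\sqrt m$.
- **(C2)** If $i\notin J$ and $|J|\le\gamma^2m$, then $\sum_{j\in J}\Sigma_{ij}^2\le\gamma$.
- **(C3)** For every $i$, at most $\gamma m$ columns $j$ of its cluster have $|\Sigma_{ij}|<2\tau$.
- **(C4)** For every set $H$ of $h$ columns from one cluster, $\Sigma_H$ has more than $\sqrt\gamma\,m$ eigenvalues above $(1+5\gamma^{1/4})K$.

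**Theorem 1** (Deterministic model). *There is an absolute $\gamma_0>0$ with the following property. Suppose $\gamma\le\gamma_0$, $m\ge1/\gamma$, and (C1)–(C4) hold for an integer $h\le(1-3\gamma^{1/4})m$. Then, with probability at least $1-\gamma$ over its thresholds, Feature Splitting outputs a clustering that is $(h/m+4\sqrt\gamma,\ 2\sqrt\gamma)$-accurate.*

For the random model, define
$$q^*=\kappa(\rho+2\sqrt\rho),\qquad \theta(q)=\frac{\big(\sqrt{1+q/\kappa}-1\big)^2}{\rho}.$$
Then $\theta(q)<1$ exactly when $q<q^*$.

**Theorem 2** (Random model). *Fix $0<q<q^*$ and $\eta>0$. There are $\gamma$ and $C$, depending only on $\rho,\kappa,q,\eta$, such that the following holds with probability at least $1-1/N$ whenever*
$$d\ge C\log N,\qquad D\ge Cd\log N.$$
*For every choice of at most $qD$ irrelevant features, Feature Splitting outputs at most $\lfloor1+q\rfloor$ clusterings. With probability at least $1-\eta$ over its thresholds, one of them is $(\theta(q)+\eta,\ \eta)$-accurate.*

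For the converse, say that a function has *column degree* at most $k$ if it is a sum of functions of at most $k$ columns each, all square-integrable under the standard Gaussian measure. This class contains every polynomial of degree at most $k$ in the entries of $X$.

**Theorem 3** (Hardness above the threshold). *Fix $q>q^*$, $\delta\in(0,1)$, and an integer $\nu\ge400/\delta$. Let $d\to\infty$ with*
$$d\log^2d\le D\le d^{2-\delta},\qquad D_1=\lfloor qD\rfloor,\qquad L=d^\nu.$$
*There are distributions $\mathbb P$ and $\mathbb Q$ on $n\times N$ matrices with the following properties.*

*(a) $\mathbb P$ is the random model with a suitable randomized adversary, conditioned on an event of probability $1-o(1)$.*

*(b) Every $f$ of column degree at most $d^{\delta/10}$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le O(d^{-2})\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*(c) There is a polynomial-time verifier whose input is $X$ and a set $S$ of at most $2m$ columns. Under $\mathbb Q$, with probability $1-o(1)$, it rejects every $S$. Under $\mathbb P$, for each fixed $\eta>0$ and with probability $1-o(1)$, it accepts every $S$ containing at least $\eta m$ columns of one cluster.*

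Suppose a polynomial-time algorithm finds a constant fraction of even one cluster with constant probability, within a polynomially long list of such sets. By (c), it distinguishes $\mathbb P$ from $\mathbb Q$ with constant advantage. By (b), no statistic of degree at most $d^{\delta/10}$ separates these distributions, even weakly.

Without a limit on running time there is no threshold.

**Proposition 1.** *Let $\kappa=1$ and fix any $q>0$. If $D/d$ exceeds a constant depending on $q$, exhaustive search returns at most $\lfloor1+q\rfloor$ partitions, and almost surely one of them is exactly correct.*

**Remark 1.** The list length is optimal for large $L$. The adversary can arrange that $X$ contains $\lfloor1+q\rfloor$ independent instances with independent partitions, and each is then equally likely to be the true one.

**Remark 2.** Take $\kappa=1$ and $\rho=5$, the density simulated in [20]. The threshold is $D_1\approx9.47D$. Asymptotically, the algorithm misses less than $3.5\%$ of each cluster at $D_1=D$, and at most $20\%$ at $D_1=3D$. In the much smaller range covered by [20], that paper excludes false connections entirely, whereas we allow a fraction $\eta$.

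**Remark 3.** Theorem 3 is unconditional. Reading it as hardness for all polynomial-time algorithms relies on the low-degree heuristic [16], which has known exceptions [17]. The theorem holds with constant noise, so it does not depend on exact algebraic relations.

## 4 Roadmap of the Proof

For Theorem 1, we find one cell whose graph has few wrong edges, and then show that this graph cannot be too sparse. The second step produces the threshold. Lemmas 1–3 assume the hypotheses of Theorem 1. Full proofs are in the supplementary material.

### 4.1 Few false connections

Relevant rows nearly agree on every window, so a random cut rarely separates them.

**Lemma 1.** *With probability at least $1-\gamma$, some final cell $R$ has $|R\cap A|\ge(1-\gamma)D$. Every window $W$ of this cell satisfies $\|G^R-\Sigma\|_W\le\gamma^5\sqrt m$.*

Most rows of this cell may still be irrelevant. In its graph, define the *core* $B_l$ as the set of columns in $\mathcal C_l$ with more than $\gamma^2m$ neighbors in $\mathcal C_l$. Each core is nearly an isolated clique.

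**Lemma 2.** *For this cell:*

1. *there are at most $\gamma^6m$ suspects;*
2. *$\sum_{u\in B_l}|\Gamma(u)\triangle B_l|\le4\gamma m^2$ for every $l$;*
3. *each $\Gamma(i)$ contains at most $\gamma^6m^2$ ordered adjacent pairs from different clusters.*

### 4.2 Non-triviality below the spectral edge

On a set $H$ of non-suspect columns of a cluster outside its core, $G_H$ is nearly the identity. Extra rows can only add a positive semidefinite matrix to the unnormalized Gram matrix. This forces $\Sigma_H\preceq KI$ approximately, which (C4) forbids when $|H|=h$.

**Lemma 3.** *For every $l$, we have $|\mathcal C_l\setminus B_l|\le h+\gamma^6m$.*

In the random model, the spectrum of $\Sigma_H$ extends to $1-\kappa+\kappa(1+\sqrt{h/d})^2$. Equating this with $K$ gives $h/m\approx\theta(q)$. Condition (C1) comes from the next lemma.

**Lemma 4.** *Let $\xi_1,\dots,\xi_D$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and $\|\Sigma\|\le\Lambda$. There is an absolute $C$ such that, if $D\ge Cm\log N$, then with probability at least $1-e^{-D}$ all windows $W$ and sign vectors $\zeta$ satisfy*
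$$\Big\|\sum_a\zeta_a(\xi_a\xi_a^T-\Sigma)\Big\|_W\le Cm\sqrt{D\log N}+16\Lambda D.$$

### 4.3 Hiding the clusters above the edge

When $q>q^*$, the matrix $I-(D/D_1)(\Sigma-I)$ is positive semidefinite with high probability. Irrelevant rows with this covariance cancel all correlations between columns.

This alone does not hide $A$. The inner product of two relevant rows has variance about $(1+\kappa^2\rho)N$, while that of a mixed pair has variance below $N$. We therefore tilt the irrelevant rows slightly, so that the fluctuations of all low-order moments no longer reveal $A$. The null distribution $\mathbb Q$ has the same fluctuations but no clusters. A signed decomposition then reduces the comparison to one against independent Gaussian columns.

## 5 Conclusion and future work

We showed that polynomial-time subspace clustering remains possible until $D_1/D$ reaches $\kappa(\rho+2\sqrt\rho)$, and we proved a matching low-degree lower bound.

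Three questions remain. We do not know whether the miss rate $\theta(q)$ is optimal below the threshold. The lower bound leaves open the cases of few subspaces and of $D\gtrsim d^2$. Finally, the algorithm has large constants and solves many semidefinite programs, so a practical version would be valuable.

---

# Supplementary Material

We use four standard facts. See [27] for the first two and [19] for the third.

- **(F1)** A standard Gaussian vector is farther than $x$ from a closed set of Gaussian measure at least $1/2$ with probability at most $e^{-x^2/2}$.
- **(F2)** A standard Gaussian $p\times p'$ matrix has norm above $\sqrt p+\sqrt{p'}+x$ with probability at most $e^{-x^2/2}$.
- **(F3)** Let $h/d\to y>0$ and $0<x<1+\sqrt y$. For a $d\times h$ matrix of independent $N(0,1/d)$ entries, the number of singular values above $x$, divided by $d$, converges in probability to a positive limit.
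- **(F4)** (Mirsky's inequality.) The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance.

## 1 Proof of Theorem 1

Numerical inequalities in this section hold once $\gamma_0$ is small enough. By convexity, (C1) extends to all $\zeta\in[-1,1]^A$.

### 1.1 The splitting stage: proof of Lemma 1

Consider one cut, and put $f(a)=\xi_a^TM\xi_a$. Choosing $\zeta_a$ as the sign of $f(a)-\langle M,\Sigma\rangle$ in (C1) gives $\sum_{a\in A}|f(a)-\langle M,\Sigma\rangle|\le\epsilon D\sqrt m$. Hence
$$\sum_{a,a'\in A}|f(a)-f(a')|\le2\epsilon D^2\sqrt m.$$
The corresponding sum over the cell being cut is at least $\gamma^6D^2\sqrt m$.

A pair in that cell is separated with probability proportional to $|f(a)-f(a')|$. So, given the past, the expected number of newly separated relevant pairs is at most $2\epsilon/\gamma^6=\gamma^2/K^2$ times the expected number of all newly separated pairs.

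At most $n^2\le K^2D^2$ ordered pairs are ever separated. Summing over the cuts, the expected number of separated ordered relevant pairs is at most $\gamma^2D^2$. If no final cell has $(1-\gamma)D$ relevant rows, this number exceeds $\gamma D^2$. Markov's inequality proves the first claim.

Let $R$ be such a cell and $R'=R\cap A$. Since $R$ is large and was not cut, each of its windows has $\operatorname{sp}(R,W)\le\gamma^6D^2\sqrt m/c_0$. Therefore
$$\|G^R-G^{R'}\|_W\le\frac{\operatorname{sp}(R,W)}{|R||R'|}\le\frac{2\gamma^6}{c_0}\sqrt m.$$
Condition (C1), applied to the indicator of $R'$, gives $\|G^{R'}-\Sigma\|_W\le2\epsilon\sqrt m$. The two bounds sum to at most $\gamma^5\sqrt m$. ∎

From now on, $G=G^R$ and $\Delta=G-\Sigma$.

### 1.2 The structure of the graph: proof of Lemma 2

*Part 1.* Every witness satisfies $\sum_{j\in J_i}\Delta_{ij}^2\ge\gamma^4$. For kind (a) this is immediate. For kind (b), at least $m$ members of $J_i$ lie outside the cluster of $i$, and they contribute at least $m\tau^2=\gamma^4$. For kind (c), condition (C2) and the triangle inequality give at least $(2\sqrt\gamma-\sqrt\gamma)^2$.

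Since $\|\Delta\|_{W_0}^2\le\gamma^{10}m$, the window $W_0$ involves at most $\gamma^6m$ suspects. This is fewer than $m$, so there are no others.

*Part 2.* Consider the pairs $(u,v)$ with $u\in B_l$ and $v\in B_l\cup\Gamma(u)$. Each lies in $W_{ij}$ for at least $\gamma^4m^2$ choices of $(i,j)\in\mathcal C_l^2$. Summing the bound of Lemma 1 over these $m^2$ windows gives
$$\sum_{u\in B_l}\ \sum_{v\in B_l\cup\Gamma(u)}\Delta_{uv}^2\le\gamma^6m.$$
Thus at most $\gamma^2m^2$ of these pairs have $|\Delta_{uv}|\ge\tau$.

It remains to count pairs with $u\in B_l$, $v\in\Gamma(u)\triangle B_l$ and $|\Delta_{uv}|<\tau$.

- If $v\in\Gamma(u)\setminus B_l$, then $\Sigma_{uv}\ne0$, so $v\in\mathcal C_l\setminus B_l$. By the definition of the core, there are at most $\gamma^2m^2$ such pairs.
- If $v\in B_l\setminus\Gamma(u)$ and $v\ne u$, then $|G_{uv}|<\tau$, because members of a core are not suspect. Hence $|\Sigma_{uv}|<2\tau$, and (C3) allows at most $\gamma m^2$ such pairs.
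- There are at most $m\le\gamma m^2$ pairs with $v=u$.

The total is at most $4\gamma m^2$.

*Part 3.* An adjacent pair from different clusters has $|\Delta_{uv}|\ge\tau$. Since $\Gamma(i)\times\Gamma(i)\subset W_{ii}$, there are at most $\gamma^{10}m/\tau^2=\gamma^6m^2$ of them in $\Gamma(i)$. ∎

### 1.3 The size of the cores: proof of Lemma 3

Suppose $\mathcal C_l\setminus B_l$ contains a set $H$ of $h$ non-suspect columns. Each $u\in H$ has at most $\gamma^2m$ neighbors in $H$. Treating the diagonal, the neighbors and the non-neighbors separately gives
$$\sum_{v\in H}(G-I)_{uv}^2\le\gamma+4\gamma+m\tau^2\le6\gamma.$$
Put $p=|R'|/D\ge1-\gamma$. Since $|R|\le KD$,
$$KG_H\succeq\frac1D\sum_{a\in R'}(\xi_a\xi_a^T)_H.$$
By (C1), the right side is within Frobenius distance $\epsilon\sqrt m$ of $p\Sigma_H$. Hence there is a symmetric $E$ with
$$p\Sigma_H\preceq KI+E,\qquad \|E\|_F\le K\sqrt{6\gamma m}+\epsilon\sqrt m\le3K\sqrt{\gamma m}.$$
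At most $\sqrt\gamma\,m$ eigenvalues of $E$ exceed $3K\gamma^{1/4}$. So at most $\sqrt\gamma\,m$ eigenvalues of $\Sigma_H$ exceed
$$K\frac{1+3\gamma^{1/4}}{1-\gamma}\le K(1+5\gamma^{1/4}).$$
This contradicts (C4). Adding the at most $\gamma^6m$ suspects proves the lemma. ∎

### 1.4 The rounding stage

Say that a candidate $S$ has *type $l$* if $|S\setminus B_l|\le2\sqrt\gamma\,m$. Every candidate has size at least $\gamma^{1/4}m>10\sqrt\gamma\,m$, so it has at most one type.

**Every candidate has a type.** A pair in $S\times S$ that is not contained in a single core is of one of three sorts. It is non-adjacent, or it is an edge between clusters, or it is an edge inside a cluster with an endpoint outside the core. By Lemma 2, the number of such pairs is at most
$$\sqrt\gamma\,m|S|+\gamma^6m^2+2\gamma^2m|S|\le2\sqrt\gamma\,m|S|.$$
Some $u\in S$ is therefore the first coordinate of at most $2\sqrt\gamma\,m<|S|$ of them. This $u$ lies in a core $B_l$, and $S$ has type $l$.

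**Every type occurs.** Lemma 3 and the bound on $h$ give $|B_l|\ge2\gamma^{1/4}m$. By Lemma 2, some $u\in B_l$ has $|\Gamma(u)\triangle B_l|\le2\gamma^{3/4}m$. The set $S=\Gamma(u)$ has size at least $\gamma^{1/4}m$, and its number of non-adjacent ordered pairs is at most
$$4\gamma m^2+4\gamma^{3/4}m|S|\le8\gamma^{3/4}m|S|\le\sqrt\gamma\,m|S|.$$
So $S$ is a candidate of type $l$.

**Exactly one candidate of each type is kept.** Candidates of different types share at most $4\sqrt\gamma\,m$ columns. Hence the first candidate $S_l$ of type $l$ is kept. Its size is at least $|B_l|-2\gamma^{3/4}m$, so $|B_l\setminus S_l|\le3\sqrt\gamma\,m$. Any later candidate $S$ of type $l$ has $|S\setminus S_l|\le5\sqrt\gamma\,m<|S|/2$ and is discarded.

Finally, $|S_l\setminus\mathcal C_l|\le2\sqrt\gamma\,m$, and Lemma 3 gives $|\mathcal C_l\setminus S_l|\le h+4\sqrt\gamma\,m$. This proves Theorem 1. ∎

## 2 Proof of Theorem 2

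We verify (C1)–(C4) for the matrix (1). Write $\theta=\theta(q)$. We may assume $\eta<1-\theta$, and we put $h=\lceil(\theta+\eta/2)m\rceil$. Represent $y_i=g_i/\|g_i\|$ with $g_i\sim N(0,I_d/d)$.

Constants may depend on $\rho,\kappa,q,\eta$. We choose $c_1$ below first, then $\gamma$, and then the constant $C$ of the theorem.

### 2.1 The spectrum of every subset

Let $b=\sqrt{1+q/\kappa}$. As $d\to\infty$, the quantity $1+\sqrt{h/d}$ has a limit strictly above $b$. By (F3), there is $c_1>0$ such that the following holds for large $d$ and any fixed set $H$ of $h$ columns. With probability at least $1/2$, the matrix $(g_i)_{i\in H}$ has at least $2c_1d$ singular values that are at least $(1+2c_1)b$.

By (F1), except with probability $e^{-c_1^3d^2/2}$, this matrix is within Frobenius distance $\sqrt{c_1^3d}$ of one with that property. By (F4), at most $c_1d$ singular values move by more than $c_1$. So at least $c_1d$ of them are at least $(1+c_1)b$. We take a union bound over the at most $L2^m$ subsets $H$ of clusters.

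Except with probability $2Ne^{-cd}$, all $i$ satisfy $1/4\le\|g_i\|^2\le1+c_1$. In that case
$$\sum_{i\in H}y_iy_i^T\succeq\frac1{1+c_1}\sum_{i\in H}g_ig_i^T.$$
Hence each $\Sigma_H$ has at least $c_1d$ eigenvalues that are at least
$$1-\kappa+\kappa(1+c_1)b^2\ge K+\kappa c_1.$$
This gives (C4) for small $\gamma$.

### 2.2 The entries of $\Sigma$

Given $y_i$, the variables $\langle y_i,y_j\rangle$ for $j\ne i$ are independent. Their even moments are at most those of $N(0,1/d)$, so $\mathbb E\exp(d\langle y_i,y_j\rangle^2/4)\le\sqrt2$. A Chernoff bound and a union bound over subsets of the cluster show that (C2) fails at $i$ with probability at most
$$(2e/\gamma^2)^{\gamma^2m}e^{-\gamma d/4}\le e^{-\gamma d/8},$$
provided $\gamma$ is small.

The density of $\langle y_i,y_j\rangle$ is at most $\sqrt d$. So, within a cluster, $\Pr(|\Sigma_{ij}|<2\tau)\le12\gamma^2\le\gamma/2$. By Hoeffding's inequality, (C3) fails at $i$ with probability at most $e^{-\gamma^2m/2}$.

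### 2.3 Stability on all windows: proof of Lemma 4

Write the matrix of rows as $X=Z\Sigma^{1/2}$, with $Z$ standard Gaussian. Fix $\zeta$ and let $\Xi=\operatorname{diag}(\zeta)$. Call $Z'$ *good* if $X'=Z'\Sigma^{1/2}$ has two properties:

1. every entry of $X'^T\Xi X'-(\operatorname{tr}\Xi)\Sigma$ is at most $C'\sqrt{D\log N}$ in absolute value;
2. every submatrix formed by at most $4m$ columns of $X'$ has norm at most $3\sqrt{\Lambda D}$.

Bernstein's inequality, (F2) and union bounds show that the good set has measure at least $1/2$, for an absolute $C'$. By (F1), except with probability $e^{-2D}$, there is a good $Z'$ with $\|Z-Z'\|_F\le2\sqrt D$. Then $V=X-X'$ has $\|V\|_F\le2\sqrt{\Lambda D}$.

Let $W$ be any window. Each first coordinate is paired with at most $4m$ columns, so property 2 gives
$$\|V^T\Xi X'\|_W\le3\sqrt{\Lambda D}\,\|V\|_F\le6\Lambda D.$$
There are at most $4m$ first coordinates, so likewise $\|X'^T\Xi V\|_W\le6\Lambda D$. Also $\|V^T\Xi V\|_F\le4\Lambda D$. Finally, $|W|\le16m^2$, so the term controlled by property 1 contributes at most $4C'm\sqrt{D\log N}$.

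Adding the four terms and taking a union bound over the $2^D$ sign vectors proves the lemma. ∎

### 2.4 Combining the bounds

By (F2) and $\|g_i\|\ge1/2$, we have $\|\Sigma\|\le\Lambda:=4(2+\sqrt{2\rho})^2$, outside a further event of probability $Le^{-d/2}$. The bound of Lemma 4, divided by $D\sqrt m$, is
$$O\Big(\sqrt{m\log N/D}+\Lambda/\sqrt m\Big).$$
This is below $\epsilon$ when $C$ is large, so (C1) holds. For large $C$, all the failure probabilities above sum to at most $1/N$.

For small $\gamma$, Theorem 1 now applies and gives $(\theta+\eta,\eta)$-accuracy. The list length is at most $\lfloor K/(1-\gamma)\rfloor=\lfloor K\rfloor$. ∎

## 3 Proof of Theorem 3

Throughout, $d$ is large, and *negligible* means smaller than every fixed power of $1/d$. Densities and inner products of functions refer to the standard Gaussian measure unless stated otherwise. Put
$$k=\lfloor d^{\delta/10}\rfloor,\qquad t=\lceil30/\delta\rceil,\qquad \omega=\frac{\log d}{\sqrt d},\qquad r_0=\frac1{k\sqrt n}.$$
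Since $n=O(d^{2-\delta})$, we have
$$\omega^2\le k^{-3}r_0.\tag{3}$$

### 3.1 Construction of the two distributions

Choose $A$ uniformly among the $D$-subsets of $[n]$. Put $s_a=\kappa$ for $a\in A$ and $s_a=-\kappa D/D_1$ for $a\in O$. Since $q>q^*\ge1$, we have $|s_a|\le\kappa$. Also $\sum_as_a=0$.

**The base law of a cluster.** Draw $Y=(y_1,\dots,y_m)$ as in the random model, conditioned on
$$\kappa(\|Y\|^2-1)\le D_1/D,\qquad |\langle y_i,y_j\rangle|\le\omega\quad(i\ne j).\tag{4}$$
Because $\kappa((1+\sqrt\rho)^2-1)=q^*<q$, fact (F2) and the usual norm and spherical-cap bounds show that (4) fails with negligible probability.

Given $Y$, draw the rows independently, with row $a$ distributed as
$$N\big(0,\ I+s_a(Y^TY-I)\big).$$
These covariances are positive semidefinite by (4). The relevant rows follow (1), and every column is exactly $N(0,I_n)$.

Let $\pi_j=\mathbb E\langle y_1,y_2\rangle^j$ under this conditioning. Sign symmetry gives $\pi_j=0$ for odd $j$. Also $0\le\pi_j\le\omega^j$ and $\pi_2=(1+o(1))/d$.

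Let $(\chi_\alpha)$ be the orthonormal Hermite basis on $\mathbb R^n$, and write $s^\alpha=\prod_as_a^{\alpha_a}$. By Mehler's formula, two columns of a cluster have joint density
$$\sum_\alpha\pi_{|\alpha|}s^\alpha\,\chi_\alpha\otimes\chi_\alpha.$$
The operator $\mathcal M_s$ with this kernel has norm at most one.

**The tilts.** Let $\mathcal B=\{\beta:1\le|\beta|\le t\}$, so that $|\mathcal B|\le d^{2t}$. For $\beta\in\mathcal B$, put
$$\lambda_\beta=1+(m-1)\pi_{|\beta|}s^\beta.$$
These numbers are bounded below by a positive constant. Indeed, $\lambda_\beta\ge1-\rho\kappa^2/q-o(1)$ when $|\beta|=2$, and $\lambda_\beta=1+o(1)$ otherwise.

Define $\tilde\chi_\beta$ by setting each nonconstant univariate factor of $\chi_\beta$ to zero outside $[-\log d,\log d]$ and then subtracting that factor's mean. Then $\|\tilde\chi_\beta\|_\infty$ is polylogarithmic in $d$, and $\|\tilde\chi_\beta-\chi_\beta\|_2$ is negligible.

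A *batch* consists of $w=md^{2t+4}$ columns. There are $T=d^{\nu-2t-4}$ batches, and the assumption on $\nu$ gives $T\ge w^4$. Define $\epsilon_\beta,\epsilon'_\beta\ge0$ by
$$\epsilon_\beta^2=\frac{|\mathcal B|(m-1)\pi_{|\beta|}(\kappa^{|\beta|}-s^\beta)}{(w-m)\lambda_\beta^2},\qquad (\epsilon'_\beta)^2=\frac{2|\mathcal B|(m-1)\pi_{|\beta|}\kappa^{|\beta|}}{w-1}.\tag{5}$$
Both right sides are nonnegative and $O(d^{-5})$. Hence the two tilting densities below take values in $[1/2,3/2]$.

**The planted batch $P_s$.** Draw $\beta\in\mathcal B$ and $\sigma\in\{\pm1\}$ uniformly. Draw $w/m$ independent clusters, each with density
$$1+\sigma\epsilon_\beta\sum_{i=1}^m\tilde\chi_\beta(x_i)\tag{6}$$
relative to the base law. Put the columns in random order.

**The null batch $Q_0$.** With probability $1/2$, the batch is *plain*: it consists of $w$ independent standard Gaussian columns. Otherwise, draw $\beta$ and $\sigma$ uniformly, and draw $w$ independent columns with density $1+\sigma\epsilon'_\beta\tilde\chi_\beta$. Call this second law $Q_1$. It does not depend on $s$.

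For $\mathbb P$, draw $s$ and then $T$ independent batches from $P_s$. For $\mathbb Q$, draw $T$ independent batches from $Q_0$. In both cases, shuffle all the columns.

If $\epsilon_\beta\ne0$, then $\beta$ involves an irrelevant row. The corresponding factor of $\tilde\chi_\beta(x_i)$ has mean zero given $Y$ and all the other rows. So (6) is a probability density, and it leaves the joint law of $Y$ and the relevant rows unchanged. The adversary can therefore sample the irrelevant rows from their conditional law. All $L$ clusters satisfy (4) with probability $1-o(1)$. This proves part (a).

### 3.2 Bounding the marginals of one batch

For $r\le k$, let $p_r^s$ and $p_r^0$ be the densities of $r$ columns under $P_s$ and $Q_0$. Let $\mathbb E_i$ denote Gaussian integration over column $i$, and define
$$\mu_r^s=2\prod_{i=1}^r(I-\mathbb E_i)\,(p_r^s-p_r^0).$$
For two label vectors $s,s'$, put $\Phi=\exp(1+r_0|\langle s,s'\rangle|)$.

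**Lemma 5.** *We have $|\langle\mu_r^s,\mu_r^{s'}\rangle|\le u_r^2\Phi$, where*
$$u_1=0,\qquad u_2=3mk^{-3t/2}/w,\qquad u_r=5^r\quad(3\le r\le k).$$
*For independent $s,s'$ and $\ell\le k$, we also have $\mathbb E\Phi^\ell\le2e^{2+\ell}$.*

*Proof.* **One column.** Averaging over $\sigma$ gives $p_1^s=p_1^0=1$. Thus $\mu_1^s=0$ and $\mu_2^s=2(p_2^s-p_2^0)$.

**Two columns.** Under (6), a single column has density $1+\sigma\epsilon_\beta\lambda_\beta\psi_\beta$, where
$$\psi_\beta=\lambda_\beta^{-1}\big(I+(m-1)\mathcal M_s\big)\tilde\chi_\beta.$$
The norm $\|\psi_\beta-\chi_\beta\|_2$ is negligible.

Two columns of a batch share a cluster with probability $(m-1)/(w-1)$. In that case, averaging over $\sigma$ removes the tilt. Otherwise they are independent given $\beta$ and $\sigma$. By (5),
$$\frac{w-1}{m-1}(p_2^s-1)=\sum_{\alpha\ne0}\pi_{|\alpha|}s^\alpha\chi_\alpha^{\otimes2}+\sum_{\beta\in\mathcal B}\pi_{|\beta|}(\kappa^{|\beta|}-s^\beta)\psi_\beta^{\otimes2},$$
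$$\frac{w-1}{m-1}(p_2^0-1)=\sum_{\beta\in\mathcal B}\pi_{|\beta|}\kappa^{|\beta|}\tilde\chi_\beta^{\otimes2}.$$
On subtracting, the terms indexed by $\mathcal B$ cancel, up to a kernel of negligible trace norm. What remains is
$$Z_s=\sum_{|\alpha|>t}\pi_{|\alpha|}s^\alpha\chi_\alpha^{\otimes2}.$$
This kernel has operator norm at most one. So the error kernels change $\langle Z_s,Z_{s'}\rangle$ only negligibly, uniformly in $s,s'$. Moreover,
$$\langle Z_s,Z_{s'}\rangle=\sum_{j>t}\pi_j^2\,[z^j]\prod_a(1-zs_as'_a)^{-1}.$$
On the circle $|z|=r_0$, the product has modulus at most $\exp(r_0|\langle s,s'\rangle|+nr_0^2)\le\Phi$. Cauchy's estimate and (3) give
$$|\langle Z_s,Z_{s'}\rangle|\le\Phi\sum_{j>t}(\omega^2/r_0)^j\le k^{-3t}\Phi.$$
This yields the stated $u_2$.

**More columns.** Any $r$ columns meet at most $r$ clusters, so $p_r^s$ is at most $2^r$ times the corresponding untilted density. The untilted law is a mixture of laws $\bigotimes_aN(0,I+s_a\Theta)$, where $\Theta$ is an $r\times r$ symmetric matrix with entries bounded by $\omega$.

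For two such matrices, (3) bounds the trace norm of $\Theta\Theta'$ by $k^2\omega^2\le r_0$. Gaussian integration shows that the inner product of the two densities is
$$\prod_a\det(I-s_as'_a\Theta\Theta')^{-1/2}=\exp\Big(\sum_{j\ge1}\frac{\operatorname{tr}[(\Theta\Theta')^j]}{2j}\sum_a(s_as'_a)^j\Big)\le\Phi.$$
Thus $0\le\langle p_r^s,p_r^{s'}\rangle\le4^r\Phi$. Since $p_r^0\le2^r$ pointwise, for every $r\le k$ we get
$$|\langle p_r^s-p_r^0,\ p_r^{s'}-p_r^0\rangle|\le4^{r+1}\Phi.$$
Expanding the orthogonal projection $\prod_i(I-\mathbb E_i)$ produces $2^r$ such inner products, each of order at most $r$. Hence $|\langle\mu_r^s,\mu_r^{s'}\rangle|\le16\cdot8^r\Phi\le25^r\Phi$ for $r\ge3$.

**Moments of $\Phi$.** We have $\langle s,s'\rangle=\kappa(1+D/D_1)\sum_{a\in A}s'_a$. The prefactor is at most $2$. Given $s'$, the sum is a sample without replacement from a mean-zero population in $[-1,1]$. Hoeffding's bound for such samples gives $\mathbb Ee^{x\langle s,s'\rangle}\le e^{2x^2D}$. Take $x=\pm\ell r_0$, so that $|x|\le n^{-1/2}$. ∎

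### 3.3 From one batch to the whole matrix

Both $\mathbb P$ and $\mathbb Q$ are invariant under column permutations. Symmetrizing $f$ preserves its two means and does not increase its variance. So we may assume that $f$ is symmetric and ignore the final shuffle.

Introduce the signed measure $\tilde P_s=2P_s-Q_1$, which has total mass one. Its $r$-column marginal has density $1+2(p_r^s-p_r^0)$. With $\phi$ denoting the law of a plain batch,
$$P_s=\tfrac12\tilde P_s+\tfrac12Q_1,\qquad Q_0=\tfrac12\phi+\tfrac12Q_1.$$

Under $\mathbb Q$, let $\mathcal F$ record which batches are plain and the contents of all the other batches. Let $T_0$ be the number of plain batches. Given $\mathcal F$, the function $f$ becomes a symmetric function $F$ of the $T_0w$ plain columns, of column degree at most $k$. Expanding the two product measures gives
$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\mathbb E_{\mathcal F}\Big[\mathbb E_s\int F\,d\tilde P_s^{\otimes T_0}-\int F\,d\phi^{\otimes T_0}\Big].\tag{7}$$
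The bracket vanishes if $T_0=0$, so suppose $T_0\ge1$.

Write the Hoeffding decomposition $F=\sum_{|I|\le k}F_{|I|}(x_I)$, where each $F_r$ is symmetric and has Gaussian mean zero in each argument. Then $\operatorname{Var}F=\sum_{r\ge1}\binom{T_0w}{r}\|F_r\|_2^2$, and consequently
$$\|F_r\|_2\le\Big(\frac{k}{T_0w}\Big)^{r/2}\sqrt{\operatorname{Var}F}.$$
Group the sets $I$ by the sizes $r_1,\dots,r_\ell\ge1$ of their nonempty intersections with successive batches. The bracket in (7) equals
$$\sum_{r=1}^k\ \sum_{r_1+\dots+r_\ell=r}\binom{T_0}{\ell}\prod_i\binom w{r_i}\ \Big\langle F_r,\ \mathbb E_s\bigotimes_i\mu_{r_i}^s\Big\rangle,$$
where the inner sum runs over all compositions of $r$. By Lemma 5,
$$\Big\|\mathbb E_s\bigotimes_i\mu_{r_i}^s\Big\|_2=\Big(\mathbb E_{s,s'}\prod_i\langle\mu_{r_i}^s,\mu_{r_i}^{s'}\rangle\Big)^{1/2}\le4\prod_i2u_{r_i}.$$
So the bracket is at most $4\Omega\sqrt{\operatorname{Var}F}$ in absolute value, where
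$$\Omega=\sum_{r=1}^k\ \sum_{r_1+\dots+r_\ell=r}\ \prod_iv_{r_i},\qquad v_r=2T_0^{1-r/2}(kw)^{r/2}u_r.$$

We have $v_1=0$. By the choice of $t$, we have $v_2=6mk^{1-3t/2}\le d^{-2}$. For $r\ge3$,
$$v_r\le\big(10\sqrt{kw}\,T_0^{-1/6}\big)^r.$$
If $T_0\ge T/4\ge w^4/4$, this is at most $d^{-r}$. There are fewer than $2^r$ compositions of $r$, so in this case $\Omega=O(d^{-2})$. For every $T_0\ge1$, we have the cruder bounds $v_r\le w^r$ and $\Omega\le(4w)^k$.

Since $\Pr(T_0<T/4)\le e^{-T/8}$, it follows that $\mathbb E\Omega^2=O(d^{-4})$, where we set $\Omega=0$ when $T_0=0$. Apply Cauchy–Schwarz in (7) and use $\mathbb E_{\mathcal F}\operatorname{Var}F\le\operatorname{Var}_{\mathbb Q}f$. This proves part (b).

### 3.4 The verifier

For a set $S$ of at most $2m$ columns, define
$$\Psi(S)=\max_{\zeta\in[-1,1]^n}\Big\|\sum_{a=1}^n\zeta_a(\xi_a\xi_a^T-I)\Big\|_{S\times S}.$$
This is again a $2\to1$ norm, so it can be estimated within the factor $c_0$ in polynomial time. The verifier accepts when the estimate exceeds $D\sqrt m/(\log d)^{1/4}$.

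Under $\mathbb Q$, the columns of a fixed $S$ have joint density at most $2^{2m}$. Apply Lemma 4 with $\Sigma=I$ and $n$ rows, and take a union bound over $S$. Except with probability $(2N)^{2m}e^{-n}=o(1)$, every $S$ satisfies
$$\Psi(S)\le Cm\sqrt{n\log N}+16n=O\big(D\sqrt{m/\log d}\big)$$
and is rejected.

Under $\mathbb P$, part (a) lets us use the estimates in the proof of Theorem 2 for the relevant rows. With probability $1-o(1)$, the conclusion of Lemma 4 holds with $\Lambda=O(1)$, and (C3) holds for a small fixed $\gamma\le\eta/4$.

Suppose $S$ contains $\eta m$ columns of one cluster. By (C3), each of them has at least $\eta m/2$ partners $j\ne i$ in $S$ with $|\Sigma_{ij}|\ge2\tau$. Hence $\|\Sigma-I\|_{S\times S}\ge\eta\gamma^2\sqrt m$. Taking $\zeta$ to be the indicator of $A$ gives
$$\Psi(S)\ge(\eta\gamma^2-o(1))D\sqrt m,$$
so $S$ is accepted. This proves part (c) and completes the proof of Theorem 3. ∎

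## 4 Proof of Proposition 1

Consider partitions of the columns into classes of size $m$. Say that a set of $D$ rows *supports* such a partition if each $(d+1)\times(d+1)$ minor within these rows vanishes exactly when its columns lie in one class. The search outputs all supported partitions.

Almost surely, $A$ supports the true partition. Any $d+1$ columns from one cluster are linearly dependent on the relevant rows. Any other $d+1$ columns include at most $d$ from each cluster, so their covariance is almost surely nonsingular, and the corresponding minors are almost surely nonzero.

Since $m\ge d+1$, any $d+1$ supporting rows determine the partition. So row sets supporting different partitions share at most $d$ rows. If $j=\lfloor K\rfloor+1$ partitions were supported, then
$$KD\ge n\ge jD-\binom j2d.$$
This is impossible once $D/d>\binom j2/(j-K)$. ∎
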